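\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{continued}{Example~\ref*{ex:projection}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K_{\exp}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\case}[1]{\par\smallskip\noindent\emph{#1}}

\title{Optimal Approximate Multiplier Recovery in Smooth
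Reformulations of Exponential Cone Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Li and Fukuda replaced exponential cone constraints by smooth equalities with
four slack variables per block. At the vertex of the cone, second-order tests at
finitely many preimages under their mapping cannot force a multiplier into the
polar cone. We ask how close to that cone the best smooth slack mapping can
force it, and answer up to absolute constant factors. With $m\ge4$ slack
variables per block and one preimage, the optimal relative error has order
$m^{-1/2}\exp(-\pi\sqrt{2m})$. The lower bound holds for every $C^2$ slack
mapping, and also for mappings that couple several blocks when the error is
measured in the blockwise maximum norm. An explicit analytic mapping attains
this order at every preimage of every cone point. For one block, $m\ge4$ and
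$0<\eps\le10^{-4}$, we also show that the optimal number of preimages for
relative error $\eps$ has order $1+m(\eps^{-1/(4m)}-1)^2$. For four variables
this is $\eps^{-1/8}$, whereas the mapping of Li and Fukuda needs order
$\eps^{-1/2}$.
\end{abstract}

\medskip
\noindent\textbf{Keywords.}
Exponential cone, slack variables, multiplier recovery, second-order necessary
conditions, lower bounds, linear matrix inequalities.

\medskip
\noindent\textbf{MSC codes.} 90C30, 90C46, 90C22, 41A25.

\section{Introduction}

Write $\K\subseteq\R^3$ for the exponential cone, that is, the closure of
$\{y\colon y_3>0,\ y_2\ge y_3\exp(y_1/y_3)\}$. Given $C^2$ functions $f$ and $g$,
we are concerned with the nonlinear exponential cone optimization problem
\begin{equation}
\tag{NECO}\label{neco}
\underset{x}{\operatorname{minimize}}\ f(x)
\quad\text{subject to}\quad g(x)\in\K^p.
\end{equation}
By a \emph{slack mapping} we mean a $C^2$ mapping $\Psi$ from an open subset of a
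Euclidean space into $\K^p$. Every surjective slack mapping turns \eqref{neco}
into the equality-constrained problem
\begin{equation}
\tag{RNLP}\label{rnlp}
\underset{x,\,z}{\operatorname{minimize}}\ f(x)
\quad\text{subject to}\quad g(x)-\Psi(z)=0.
\end{equation}
The Karush--Kuhn--Tucker (KKT) conditions for NECO require a multiplier in the
polar cone, and those for RNLP do not. Our subject is how much of this
requirement is restored by the second-order necessary condition (SONC) for RNLP.

For squared slack variables, all of it is restored. Ding and Wright prove this
for scalar and for semidefinite constraints \cite{DW,DWsdp}, and Louren\c co,
Fukuda, and Fukushima \cite{LFF} treat squared slacks over symmetric cones.
Levin, Kileel, and Boumal \cite{LKB} characterize when a given parameterization
sends second-order critical points to stationary points. For the exponential
cone, Li and Fukuda \cite{LF} introduced the surjection
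\[
\Phi(a,b,c,r)\coloneqq a^2(r,e^r,1)+(-b^2,c^2,0).
\]
They showed that the number of preimages at which second-order inequalities must
be tested to recover the multiplier restrictions is $0$, $1$, or $+\infty$,
according to the cone point \cite[Theorem~5.9]{LF}. They left open what other
$C^2$ surjections can achieve.

At the origin, the value $+\infty$ cannot be avoided, for a simple reason:
finitely many tests define a semialgebraic set of multipliers, and the polar of
$\K$ is not semialgebraic. This argument does not tell us whether the two sets
are far apart or practically indistinguishable. We therefore measure the
distance between them, and minimize it over all slack mappings with a given
number of variables.

The question is related to semidefinite approximation of the logarithm. Fawzi,
Saunderson, and Parrilo \cite{FSP} reach accuracy $\eps$ on a fixed compact
interval with representations of size $O(\sqrt{\log(1/\eps)})$, and Ye and Xie
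\cite{YX} study second-order conic and polyhedral approximations of $\K$. The
small representations in these works use auxiliary variables. A second-order
test at the origin is a linear matrix inequality in the multiplier alone, and
this changes the answer. Closer to our setting, Faust and Fawzi \cite{FF} obtain
root-exponential upper bounds for rational approximation of operator convex
functions on $(0,\infty)$. For $x\log x$, with a weight different from ours, they
prove the rate $O(m^{3/2}e^{-\pi\sqrt m})$ and conjecture $O(e^{-\pi\sqrt{2m}})$.
Such rates go back to Newman \cite{Newman}; see also Ganelius \cite{Ganelius} and
Stahl \cite{Stahl}. Lower bounds for rational functions do not suffice for us,
since a linear matrix inequality can define a region bounded by an algebraic
curve that is not rational.

To describe the results, we say that a family of tests has \emph{accuracy} $\eps$
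if every multiplier passing them is complementary to the cone point and has
relative distance at most $\eps$ from the polar cone
(Definition~\ref{def:accuracy}). Set
\begin{equation}\label{eq:E}
E(m)\coloneqq\frac{\exp(-\pi\sqrt{2m})}{1+\pi\sqrt{2m}}\qquad(m\ge0).
\end{equation}
We prove three main results, which Table~\ref{tab:overview} compares.

\begin{enumerate}
\item \emph{A lower bound for every slack mapping.}
If a slack mapping into $\K^p$ has $n$ variables in total, then tests at $N$
preimages of the origin cannot have accuracy better than $E(nN/p)/56$ in the
blockwise maximum norm (Theorem~\ref{thm:lower}). The mapping need not act
blockwise. The main step is an eigenvalue inequality, obtained by continuing the
normals of the cone to a complex strip.

\item \emph{A mapping that attains the bound.}
For $m\ge4$, adding an explicit quadratic term to $\Phi$ gives an analytic
surjection $\R^m\to\K$ for which the test at any single preimage has accuracy
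$O(E(m))$ (Theorem~\ref{thm:upper}). Hence, with $L=\log(1/\eps)\to\infty$, the
least number of slack variables per block for accuracy $\eps$ from one preimage
is
\[
\frac{(L-\log L)^2}{2\pi^2}+O(L).
\]

\item \emph{The trade-off between variables and preimages.}
For one block, $m\ge4$ and $0<\eps\le10^{-4}$, the least number of preimages
that gives accuracy $\eps$ at the origin is within absolute constant factors of
$1+m(\eps^{-1/(4m)}-1)^2$ (Theorem~\ref{thm:tradeoff}). For each $m$, one
analytic surjection attains this order for all such $\eps$, and needs only one
selected preimage at every other cone point.
\end{enumerate}

\begin{table}[ht]
\caption{Order of the cost of accuracy $\eps\downarrow0$ at the origin, for one
block.}
\label{tab:overview}
\centering\small
\begin{tabular}{@{}lcc@{}}
\toprule
Slack mapping & Slack variables & Preimages\\
\midrule
$\Phi$ & $4$ & $\eps^{-1/2}$\\
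Best with four variables & $4$ & $\eps^{-1/8}$\\
Best with $\lceil\log(1/\eps)\rceil$ variables & $\log(1/\eps)$ & $\log(1/\eps)$\\
Best with one preimage & $\log^2(1/\eps)$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prelim} defines the tests and collects elementary estimates.
The lower bound is proved in Section~\ref{sec:lower}, and the optimal mapping is
constructed in Section~\ref{sec:upper}. Section~\ref{sec:tradeoff} treats many
preimages, and Section~\ref{sec:conclusion} comments on the scope of the results.

\section{Preliminaries}\label{sec:prelim}

Vector norms are Euclidean, matrix norms are spectral, and $e_1,e_2,e_3$ are the
coordinate vectors of $\R^3$. The dual and polar cones of $\K$ are $\K^*$ and
$\K^\circ=-\K^*$. The blocks of $\mu\in\R^{3p}$ are $\mu^{(1)},\dots,\mu^{(p)}$.
A mapping is \emph{quadratic} if its coordinates are quadratic forms. The letter
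$C$ denotes a positive absolute constant that may change between occurrences,
and $A\asymp B$ means $C^{-1}B\le A\le CB$.

\subsection{Tangent planes of the exponential cone}

We shall use the functions
\begin{align*}
\gamma(r)&\coloneqq(r,e^r,1), & \ell(s)&\coloneqq(-1,e^s,-1-s),\\
\varphi(u)&\coloneqq e^u-1-u, & \Omega(s)&\coloneqq(1+|s|)e^{|s|}.
\end{align*}
Since $\inner{\ell(s)}{\gamma(r)}=\varphi(r+s)$, the vector $\ell(s)$ is an inner
normal at $\gamma(-s)$. Minimizing over $s$ shows that
\begin{equation}\label{eq:halfspaces}
\K=\{y\in\R^3\colon\inner{\ell(s)}y\ge0\ \ \forall s\in\R\}.
\end{equation}
The function $\log\Omega$ is $2$-Lipschitz, and $E(m)=1/\Omega(\pi\sqrt{2m})$.
For each $s$, one of the vectors $\ell(s),\gamma(-s)$ has all coordinates bounded
in absolute value by $e^{|s|}$, and the other by $1+|s|$. Thus
\begin{equation}\label{eq:norms}
\norm{\ell(s)}\,\norm{\gamma(-s)}\le3\,\Omega(s).
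\end{equation}

The first lemma says that a subset of $\K$ that comes close to each tangent plane
almost determines the dual cone.

\begin{lemma}\label{lem:distance}
Let $Y\subseteq\K$ and $T\ge0$. Suppose that for every $s\in[-T,T]$ there is
$y\in Y$ with
\begin{equation}\label{eq:near}
y_3=1,\qquad\inner{\ell(s)}y\le\Omega(s)/\Omega(T).
\end{equation}
If $\lambda_1\le0\le\lambda_2$ and $\inner\lambda y\ge0$ for all $y\in Y$, then
$\dist(\lambda,\K^*)\le1200\,\norm\lambda/\Omega(T)$.
\end{lemma}

\begin{proof}
Let $\lambda=(-\alpha,\beta,\lambda_3)$ have norm one. By Moreau's decomposition,
$\dist(\lambda,\K^*)$ is the maximum of $-\inner\lambda v$ over $v\in\K$ with
$\norm v\le1$. If $v_3=0$, then $\inner\lambda v\ge0$. Otherwise
$v=v_3\gamma(r)+\tau e_2$ with $\tau\ge0$, and $v_3\norm{\gamma(r)}\le1$. So it is
enough to bound
\[
\rho\coloneqq-\inner\lambda{\gamma(r)}/\norm{\gamma(r)}
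\]
for those $r$ at which $\rho>0$. Note that $\varphi(u)\le1$ implies $|u|\le2$. A
point satisfying \eqref{eq:near} has $\varphi(y_1+s)\le\inner{\ell(s)}y\le1$, and
therefore
\begin{equation}\label{eq:location}
|y_1+s|\le2,\qquad e^sy_2\le2+y_1+s\le4.
\end{equation}

\case{Case 1: $\alpha>0$ and $\beta=\alpha e^s$ with $|s|\le T$.}
Write $\lambda=\alpha(\ell(s)-te_3)$. Then \eqref{eq:near} gives
$t\le\Omega(s)/\Omega(T)\le1$. As
$-\inner\lambda{\gamma(r)}=\alpha(t-\varphi(r+s))$ is positive, we have $t>0$,
$|r+s|\le2$, and $\rho\le\alpha t/\norm{\gamma(r)}$. If $s\ge0$, then
$\alpha\le e^{-s}$ and $\norm{\gamma(r)}\ge\max\{1,s-2\}\ge(1+s)/4$. If $s<0$, then
$\lambda_3\ge\alpha(|s|-2)$, so that $\alpha\le4/(1+|s|)$, while
$\norm{\gamma(r)}\ge e^{|s|-2}$. In both situations
$\rho\le4e^2t/\Omega(s)\le4e^2/\Omega(T)$.

\case{Case 2: $\beta\ge\alpha e^T$.}
Take $y$ as in \eqref{eq:near} for $s=T$, and put $u=r+T$. By
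\eqref{eq:location},
\[
-\inner\lambda{\gamma(r)}\le\inner\lambda{y-\gamma(r)}
=\alpha(r-y_1)+\beta(y_2-e^r)
\le\beta e^{-T}\bigl(\max\{u+2,0\}+4-e^u\bigr).
\]
The last factor is at most $5$ and is negative for $u\ge3$. Hence $r<3-T$ and
$\norm{\gamma(r)}\ge\max\{1,T-3\}\ge(1+T)/5$. This gives $\rho\le25/\Omega(T)$.

\case{Case 3: $\beta\le\alpha e^{-T}$.}
Take $y$ for $s=-T$. Then $y_1\ge T-2$ and $\beta y_2\le4\alpha$, so
$\lambda_3\ge\alpha(T-6)$. It follows that $\alpha\le8/(1+T)$ and
$-\inner\lambda{\gamma(r)}\le\alpha(r-T+6)$. Thus
$\rho\le\alpha(r-T+6)e^{-r}\le8e^5/\Omega(T)$, and $8e^5<1200$.
\end{proof}

\subsection{Slack tests and their accuracy}

Let $(x,z,\mu)$ be a KKT point of \eqref{rnlp}, with Lagrangian
$f(x)+\inner\mu{g(x)-\Psi(z)}$. The RNLP SONC asks that the Hessian of this
Lagrangian be positive semidefinite on $\{(d,w)\colon Dg(x)d=D\Psi(z)w\}$. Taking
$d=0$ gives the following test, which is the one studied in \cite[Section~5]{LF}.

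\begin{definition}\label{def:accuracy}
Let $\Psi$ be a slack mapping into $\K^p$. A vector $\mu\in\R^{3p}$ \emph{passes
the test} at $z$ if
\[
D\Psi(z)^\top\mu=0,\qquad
\inner\mu{D^2\Psi(z)[w,w]}\le0\quad\forall w\in\ker D\Psi(z).
\]
The tests at $z^1,\dots,z^N\in\Psi^{-1}(y)$ have \emph{accuracy} $\eps\ge0$ if
every $\mu$ that passes all of them satisfies $\inner{\mu^{(i)}}{y^{(i)}}=0$ for
all $i$ and
\[
\max_i\dist(\mu^{(i)},\K^\circ)\le\eps\max_i\norm{\mu^{(i)}}.
\]
We write $\kappa_\Psi(y,\eps)$ for the least $N\ge1$ for which such preimages
exist, and set $\kappa_\Psi(y,\eps)=+\infty$ if there is none.
\end{definition}

Accuracy $0$ means that every passing multiplier is normal to the cone at $y$.
Thus $\kappa_\Phi(y,0)$ is the number $\kappa_\Phi(y)$ of \cite{LF} at boundary
points $y$.

The test has a simple form when $\Psi(z)=0$. Both $D\Psi(z)w$ and its negative
then lie in the pointed cone $\K^p$, so $D\Psi(z)=0$. Consequently,
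\begin{equation}\label{eq:origin}
Q_z(w)\coloneqq\tfrac12D^2\Psi(z)[w,w]=\lim_{\tau\to0}\tau^{-2}\Psi(z+\tau w)\in\K^p,
\end{equation}
and $\mu$ passes the test if and only if $\inner\mu{Q_z(w)}\le0$ for all $w$.

Next consider $\Phi$. The function $\inner\mu{\Phi}$ is a linear combination of
$a^2,b^2,c^2$. If one of the variables $a,b,c$ is nonzero, the first-order
equation makes its coefficient vanish. If it is zero, its coordinate direction
lies in $\ker D\Phi$, and the coefficient must be nonpositive. Hence every $\mu$
that passes the test at $z=(a,b,c,r)$ satisfies
\begin{equation}\label{eq:Phi-test}
\mu_1\ge0\ge\mu_2,\qquad\inner\mu{\gamma(r)}\le0,\qquad\inner\mu{\Phi(z)}=0.
\end{equation}
At $z=(0,0,0,r)$ these conditions are also sufficient.

\begin{example}[Projection onto the cone]\label{ex:projection}
Fix $\mu\in\R^{3p}$, and let $f(x)=\frac12\norm{x-\mu}^2$ and $g(x)=x$. This
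problem is strongly convex, and the constraint gradients of RNLP are linearly
independent for every $\Psi$. Its solution $x_*$ satisfies
$\norm{x_*^{(i)}}=\dist(\mu^{(i)},\K^\circ)$. If $\Psi(z)=0$, the linearized
constraint forces $d=0$. So $(0,z,\mu)$ is a KKT point satisfying the RNLP SONC
exactly when $\mu$ passes the test at $z$. For $\Psi=\Phi$, this happens with
$z=0$ and $\mu=e_1$, although
$\norm{x_*}\ge\inner{e_1}{\gamma(1)}/\norm{\gamma(1)}>0.3$.
\end{example}

\subsection{Products of hyperbolic tangents}

For a finite list $S=(s_1,\dots,s_n)$ of real numbers, called \emph{nodes}, define
\[
B_S(s)\coloneqq\prod_{k=1}^n\tanh^2\frac{s-s_k}4,
\qquad G(u)\coloneqq-\log\tanh^2\frac u4.
\]
An empty product equals $1$. The expansion
$G(u)=4\sum_{k\ \mathrm{odd}}k^{-1}e^{-k|u|/2}$ shows that $G$ is positive and
even, that it is decreasing and convex on $(0,\infty)$, and that
\begin{equation}\label{eq:G-mass}
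\int_\R G(u)\,du=2\pi^2,\qquad\int_\R|u|\,G(u)\,du<\infty.
\end{equation}
For $|u|\le1$ we have $|u|/5\le|\tanh(u/4)|\le|u|/4$. Thus, for every set
$J\subseteq\R$ of measure $h\in(0,2]$,
\begin{equation}\label{eq:G-local}
\frac1h\int_JG\le\frac1h\int_{-h/2}^{h/2}G\le2\log\frac{10e}h.
\end{equation}

We need nodes that make $B_S/\Omega$ uniformly small. The next lemma is a weighted
version of an estimate of Ganelius \cite{Ganelius}; we give a direct proof.

\begin{lemma}\label{lem:nodes}
For every integer $T\ge1$ there is a list $S$ of at most $T^2/(2\pi^2)+CT$
distinct nodes, containing all integers in $[-T,T]$, such that
$100B_S(s)\le\Omega(s)/\Omega(T)$ for $|s|\le T$.
\end{lemma}

\begin{proof}
The function $\psi(u)\coloneqq\max\{0,\log(\Omega(T)/\Omega(u))\}$ is
$2$-Lipschitz, vanishes outside $[-T,T]$, and has integral
$T^2+2T-2\log(1+T)$. Let $D$ be a positive integer, chosen below independently of
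$T$. For $i=-T,\dots,T-1$, divide $[i,i+1]$ into
\[
n_i\coloneqq\Bigl\lceil\frac1{2\pi^2}\max_{[i,i+1]}\psi\Bigr\rceil+D
\]
equal subintervals, and let $S$ consist of their endpoints. The number of nodes is
$1+\sum_in_i\le T^2/(2\pi^2)+CT$.

Let $s\in[-T,T]$ not be a node. On a subinterval that does not contain $s$,
convexity shows that the mean of $G(s-\cdot)$ is at most the average of its two
endpoint values. On the subinterval containing $s$, of length $h$, both endpoint
values are at least $2\log(4/h)$. By \eqref{eq:G-local}, the mean exceeds their
average by less than $4$. Summing over all subintervals gives
\begin{align*}
-\log B_S(s)&\ge\sum_in_i\int_i^{i+1}G(s-u)\,du-4\\
&\ge\frac1{2\pi^2}\int_\R G(s-u)\psi(u)\,du+D\int_0^1G-4
\ \ge\ \psi(s)-\frac1{\pi^2}\int_\R|u|G(u)\,du+D-4.
\end{align*}
For a large enough absolute constant $D$, this is at least $\psi(s)+\log100$.
\end{proof}

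\section{A lower bound for arbitrary slack mappings}\label{sec:lower}

By \eqref{eq:origin}, we must understand how closely the image of a quadratic
mapping into $\K$ can approach the tangent planes. We show that the gap is
bounded below by a product $B_S$ with at most one node for each variable.

\subsection{An eigenvalue inequality}

The proof of the next lemma rests on the fact that $e^s$ is real on the lines
$\operatorname{Im}s=\pm\pi$, while $s$ is not.

\begin{lemma}\label{lem:eigen}
Let $A_1,A_2$ be real symmetric $n\times n$ matrices with $A_2\succ0$, and suppose
that
\[
M(s)\coloneqq e^sA_2-A_1-(1+s)I\succ0\qquad\forall s\in\R.
\]
Let $\delta_1(s)\le\dots\le\delta_n(s)$ be the eigenvalues of $M(s)$. Then there is
a list $S$ of $n$ nodes such that
\[
\delta_1(s)\cdots\delta_q(s)\ge\pi^qB_S(s)
\qquad\forall s\in\R,\quad q=1,\dots,n.
\]
\end{lemma}

\begin{proof}
Consider $M$ on the strip
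$\mathcal D\coloneqq\{s\in\mathbb C\colon|\operatorname{Im}s|\le\pi\}$. On its
boundary, $M(s)$ is a real symmetric matrix plus $\pm\mathrm i\pi I$, so
\begin{equation}\label{eq:boundary}
\norm{M(s)^{-1}}\le1/\pi\qquad(|\operatorname{Im}s|=\pi).
\end{equation}
Uniformly in $\mathcal D$, we have $e^{-s}M(s)\to A_2$ as
$\operatorname{Re}s\to+\infty$, and $-M(s)/s\to I$ as
$\operatorname{Re}s\to-\infty$. Hence $M(s)$ is invertible for large
$|\operatorname{Re}s|$, and $M(s)^{-1}\to0$ at both ends of the strip.

We first count the zeros of $\det M$. For $\tau\in[0,1]$, the matrix
$\tau M(s)+(1-\tau)\varphi(s)I$ has the same form as $M(s)$, with
$\tau A_2+(1-\tau)I\succ0$ in place of $A_2$. The preceding statements hold for it
uniformly in $\tau$. By the argument principle on a large rectangle, $\det M$ and
$\varphi^n$ have the same number of zeros in $\mathcal D$, counted with
multiplicity. If $\varphi(u+\mathrm i\theta)=0$ with $0<|\theta|<\pi$, then
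$e^u=\theta/\sin\theta>1$ and $u=\theta\cot\theta-1<0$, which is impossible. So the
double zero at $0$ is the only zero of $\varphi$ in $\mathcal D$, and $\det M$ has
exactly $2n$ zeros there. None is real, so they form conjugate pairs
$\zeta_k,\bar\zeta_k$ with $0<\operatorname{Im}\zeta_k<\pi$, $k=1,\dots,n$.

Now set
\[
b(s)\coloneqq\prod_{k=1}^n\tanh\frac{s-\zeta_k}4\,\tanh\frac{s-\bar\zeta_k}4
=\prod_{k=1}^n\frac{\xi-\xi_k}{\xi+\bar\xi_k}\cdot\frac{\xi-\bar\xi_k}{\xi+\xi_k},
\qquad\xi=e^{s/2},\quad\xi_k=e^{\zeta_k/2}.
\]
Since $\operatorname{Re}\xi\ge0$ and $\operatorname{Re}\xi_k>0$, the function $b$
is holomorphic with $|b|\le1$ on $\mathcal D$, and it has the same zeros there as
$\det M$. Let $\wedge^q$ denote the matrix of $q\times q$ minors. By Jacobi's
identity, every minor of $M^{-1}$ is, up to sign, a complementary minor of $M$
divided by $\det M$. Therefore $b(s)\wedge^q(M(s)^{-1})$ extends holomorphically to
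$\mathcal D$. Its norm tends to zero at infinity and, by \eqref{eq:boundary}, is
at most $\pi^{-q}$ on the boundary. The maximum principle gives the same bound
throughout $\mathcal D$. For real $s$, this bound reads
\[
|b(s)|\le\pi^{-q}\,\delta_1(s)\cdots\delta_q(s).
\]
Finally,
$|\tanh(u+\mathrm iv)|^2=(\sinh^2u+\sin^2v)/(\sinh^2u+\cos^2v)\ge\tanh^2u$. Thus
$|b|\ge B_S$ on $\R$ for the nodes $s_k=\operatorname{Re}\zeta_k$.
\end{proof}

We apply the lemma to vectors that lie just outside the dual cone. For $s\in\R$,
$t>0$ and $1\le i\le p$, let $\lambda_{i,s,t}\in\R^{3p}$ have $i$-th block
$\ell(s)-te_3$ and all other blocks equal to $\ell(s)+e_3$.

\begin{proposition}\label{prop:nodes}
For every quadratic mapping $Q\colon\R^n\to\K^p$ there is a list $S$ of at most
$n$ nodes with the following property. Let $s\in\R$ and $t>0$, and suppose that
there are $w_1,\dots,w_p\in\R^n$ with
\begin{equation}\label{eq:reject}
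\inner{\lambda_{i,s,t}}{Q(w_i)}<0\qquad(i=1,\dots,p).
\end{equation}
Then $B_S(s)\le(8t)^p$.
\end{proposition}

\begin{proof}
Since $B_S\le1$, only values $t<1/8$ matter.

\case{Case 1: $Q(w)\in\operatorname{int}\K^p$ for all $w\ne0$.}
After a linear change of variables, $\sum_iQ^{(i)}_3(w)=\norm w^2$. Then
$\sum_i\inner{\ell(s)}{Q^{(i)}(w)}=w^\top M(s)w$, where $M$ satisfies the
assumptions of Lemma~\ref{lem:eigen}. Let $S$ be the list given by that lemma. We
show that \eqref{eq:reject} forces almost $p$ eigenvalues of $M(s)$ to be small.

Write $Q_3^{(i)}(w)=\norm{V_iw}^2$, so that $Vw\coloneqq(V_1w,\dots,V_pw)$ defines
an isometry. Inequality \eqref{eq:reject} implies $V_iw_i\ne0$. After scaling to
$\norm{V_iw_i}=1$, it becomes
\[
w_i^\top M(s)w_i+\sum_{j\ne i}\norm{V_jw_i}^2<t.
\]
Let $Z$ have columns $w_1,\dots,w_p$. Write $VZ=U+R$, where the $i$-th column of
$U$ keeps only the $i$-th block of $Vw_i$. Then $U$ has orthonormal columns, and
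\[
H\coloneqq Z^\top M(s)Z+R^\top R
\]
is positive semidefinite with trace less than $pt$. Let $h_1\le\dots\le h_q$ be
those eigenvalues of $H$ that are at most $1/4$. The trace bound gives
$q>p(1-4t)>0$ and $(h_1+\dots+h_q)/q<t$.

For $k\le q$, let $v$ lie in the span of the first $k$ eigenvectors of $H$. Then
$\norm{Rv}\le\norm v/2$, so $\norm{Zv}=\norm{Uv+Rv}\ge\norm v/2$. Moreover,
$(Zv)^\top M(s)(Zv)\le h_k\norm v^2$. The min--max principle yields $k\le n$ and
$\delta_k(s)\le4h_k$. By Lemma~\ref{lem:eigen} and the arithmetic--geometric mean
inequality,
\[
B_S(s)\le\prod_{k=1}^q4h_k\le(4t)^q\le(4t)^{p(1-4t)}\le(8t)^p,
\]
where the last step uses $u^{-u}\le e^{1/e}<2$ for $u>0$.

\case{Case 2: general $Q$.}
Add $\eta\norm w^2(-1,1,1)$ to every block of $Q$, with $\eta>0$. Case~1 gives a
list $S_\eta$ of $n$ nodes. Choose a sequence $\eta\downarrow0$ along which each
node converges in $[-\infty,\infty]$, and let $S$ list the finite limits. Then
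$B_{S_\eta}\to B_S$ pointwise. For fixed $s,t,w_1,\dots,w_p$, the strict
inequalities \eqref{eq:reject} persist for small $\eta$. The bound follows in the
limit.
\end{proof}

\subsection{The limit on accuracy}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\Psi$ be a slack mapping into $\K^p$ with $n$ variables. If the tests at $N$
preimages of the origin have accuracy $\eps$, then
\[
\eps\ge\tfrac1{56}\,E(nN/p).
\]
\end{theorem}

\begin{proof}
Accuracy $\eps$ implies every larger accuracy, and $E\le1$. So we may assume
$0<\eps<1/56$. For the given preimages $z^1,\dots,z^N$, define
$Q(w^1,\dots,w^N)\coloneqq\sum_jQ_{z^j}(w^j)$. By \eqref{eq:origin}, this is a
quadratic mapping $\R^{nN}\to\K^p$, and $\mu$ passes all the tests if and only if
$\inner\mu{Q(\cdot)}\le0$. Let $S$ be given by Proposition~\ref{prop:nodes}.

Define $T>0$ by $\Omega(T)=1/(56\eps)$. Fix $s\in[-T,T]$ and put
$t\coloneqq7\eps\,\Omega(s)\le1/8$. Every block of $\lambda_{i,s,t}$ has norm at most
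$2\norm{\ell(s)}$. Since $\inner{\ell(s)-te_3}{\gamma(-s)}=-t$,
inequality \eqref{eq:norms} gives
\begin{equation}\label{eq:must-fail}
\dist(\ell(s)-te_3,\K^*)\ge\frac t{\norm{\gamma(-s)}}
\ge\tfrac73\,\eps\norm{\ell(s)}>2\eps\norm{\ell(s)}.
\end{equation}
Hence $-\lambda_{i,s,t}$ fails one of the tests for every $i$, which is
\eqref{eq:reject}. Proposition~\ref{prop:nodes} now gives
\[
B_S(s)\le\bigl(\Omega(s)/\Omega(T)\bigr)^p\le e^{-p(T-|s|)}\qquad(|s|\le T).
\]
As in Newman's argument \cite{Newman}, we integrate the logarithm. By
\eqref{eq:G-mass},
\[
pT^2\le\int_\R-\log B_S(s)\,ds\le2\pi^2nN.
\]
Thus $T\le\pi\sqrt{2nN/p}$, and $56\eps=1/\Omega(T)\ge E(nN/p)$.
\end{proof}

\begin{continued}[Arbitrary slack mappings]
Take any slack mapping with $n$ variables and any $N$ preimages of the origin. The
multipliers that pass their tests form a closed cone. By compactness and
Theorem~\ref{thm:lower}, there is $\mu$ with $\max_i\norm{\mu^{(i)}}=1$ for which
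$x=0$ satisfies the RNLP SONC at all $N$ preimages, while the solution of the
projection problem has a block of norm at least $E(nN/p)/56$. The lower bound
therefore applies to the full RNLP SONC as well.
\end{continued}

\section{An optimal slack mapping}\label{sec:upper}

We now construct, for any list $S$ of distinct nodes, a quadratic mapping whose
gap near the nodes is at most $100B_S$.

\subsection{A quadratic mapping built from tangent lines}

Let $S=(s_1,\dots,s_n)$ have distinct entries, and put $x_j=e^{s_j}$. Define
\[
y^{jj}\coloneqq\gamma(-s_j),\qquad
y^{jk}\coloneqq\Bigl(\frac{x_ks_j-x_js_k}{x_j-x_k}-1,\
\frac{s_j-s_k}{x_j-x_k},\ 1\Bigr)\quad(j\ne k),
\]
and
\begin{equation}\label{eq:QS}
Q_S(w)\coloneqq\sum_{j,k=1}^nw_jw_k\,y^{jk}\qquad(w\in\R^n).
\end{equation}
In the plane $y_3=1$, the point $y^{jk}$ is where the tangents to the exponential
curve at $-s_j$ and $-s_k$ meet. The third coordinate of $Q_S(w)$ is
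$(\sum_jw_j)^2$, and the second is the quadratic form of L\"owner's matrix of
divided differences of the logarithm \cite{Loewner}. We arrived at \eqref{eq:QS}
by restricting the scalar case of Kosaki's variational formula \cite{Kosaki} to
rational functions with poles $-x_j$.

\begin{lemma}\label{lem:QS}
The mapping $Q_S$ has the following properties.
\begin{enumerate}[(i)]
\item $Q_S(\R^n)\subseteq\K$.
\item If $w\ne0$ and $\sum_jw_j=0$, then $Q_S(w)_1<0<Q_S(w)_2$.
\item If $s$ is within distance $1$ of a node, then there is $w$ with
$Q_S(w)_3=1$ and $\inner{\ell(s)}{Q_S(w)}\le100B_S(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $x=e^s$. As a function of $x$, the quantity $\inner{\ell(s)}{y^{jk}}+\log x$
is the affine interpolant of $\log$ at $x_j$ and $x_k$, or its tangent if $j=k$.
Expressing the interpolation error by a second divided difference, and using
$\log x=\int_0^\infty\bigl((1+t)^{-1}-(x+t)^{-1}\bigr)dt$, we obtain
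\begin{equation}\label{eq:divided}
\inner{\ell(s)}{y^{jk}}
=\int_0^\infty\frac{(x_j-x)(x_k-x)}{(t+x_j)(t+x_k)}\,\frac{dt}{t+x}.
\end{equation}
Consequently,
\begin{equation}\label{eq:square}
\inner{\ell(s)}{Q_S(w)}=\int_0^\infty\frac{R_w(t)^2}{t+x}\,dt,
\qquad R_w(t)\coloneqq\sum_jw_j\frac{x_j-x}{t+x_j}.
\end{equation}

\case{(i).} This follows from \eqref{eq:square} and \eqref{eq:halfspaces}.

\case{(ii).} The functions $1/(t+x_j)$ are linearly independent, so
$Q_S(w)_2=\int_0^\infty(\sum_jw_j/(t+x_j))^2dt>0$. Since $Q_S(w)_3=0$, the left side
of \eqref{eq:square} tends to $-Q_S(w)_1$ as $x\downarrow0$. Fatou's lemma gives
$-Q_S(w)_1\ge\int_0^\infty(\sum_jw_jx_j/(t+x_j))^2\,dt/t>0$.

\case{(iii).} If $s$ is a node, take the corresponding coordinate vector.
Otherwise, number the nodes so that $|s-s_1|\le1$. We use a trial function of the
classical Bernstein--Szeg\H o type. Let
$F(\xi)\coloneqq\prod_{j\ge2}(\xi+\sqrt{x_j})^2$, and define a real polynomial $P$
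of degree $n-1$ and a rational function $U$ by
\[
P(-\xi^2)\coloneqq\tfrac12\bigl(F(\xi)+F(-\xi)\bigr),
\qquad U(t)\coloneqq\frac{P(t)}{\prod_{j\ge2}(t+x_j)}.
\]
The choice $\xi=\mathrm i\sqrt t$ shows that $|U(t)|\le1$ for $t\ge0$. The choice
$\xi=\sqrt x$, together with $F(-\sqrt x)\ge0$, shows that
\[
|U(-x)|\ge\frac12\prod_{j\ge2}\frac{\sqrt x+\sqrt{x_j}}{|\sqrt x-\sqrt{x_j}|}
=\frac12\prod_{j\ge2}\Bigl|\coth\frac{s-s_j}4\Bigr|.
\]
Since $x\ne x_j$ for all $j$, a partial fraction expansion gives $w$ with
\[
R_w(t)=\frac{x_1-x}{t+x_1}\cdot\frac{U(t)}{U(-x)}.
\]
Then $\sum_jw_j=R_w(-x)=1$. By \eqref{eq:square}, and by \eqref{eq:divided} with
$j=k=1$,
\[
\inner{\ell(s)}{Q_S(w)}\le4\,\varphi(s-s_1)\prod_{j\ge2}\tanh^2\frac{s-s_j}4.
\]
The claim follows from $\varphi(u)\le u^2\le25\tanh^2(u/4)$ for $|u|\le1$.
\end{proof}

\subsection{Recovery at every preimage}

Define
\[
\Psi_S(z,w)\coloneqq\Phi(z)+Q_S(w)\qquad(z\in\R^4,\ w\in\R^n).
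\]
This mapping is analytic. Its image is $\K$ by Lemma~\ref{lem:QS}(i) and the
surjectivity of $\Phi$ \cite[Proposition~3.1]{LF}. The test at $(z,w)$ involves
only directions in $\ker D\Psi_S(z,w)$. The next result shows that it nevertheless
controls the whole image of $Q_S$.

\begin{proposition}\label{prop:every}
If $\mu$ passes the test for $\Psi_S$ at $(z,w)$, then
\[
\inner\mu{\Psi_S(z,w)}=0,\qquad\mu_1\ge0\ge\mu_2,\qquad
\inner\mu{Q_S(u)}\le0\quad\forall u\in\R^n.
\]
\end{proposition}

\begin{proof}
Using directions in $z$ alone, we see that $\mu$ passes the test for $\Phi$ at $z$.
So \eqref{eq:Phi-test} holds. Let $A$ be the symmetric matrix with
$u^\top Au=\inner\mu{Q_S(u)}$. The first-order equation in $w$ is $Aw=0$. It gives
$\inner\mu{Q_S(w)}=0$, and hence $\inner\mu{\Psi_S(z,w)}=0$. We must show that
$A\preceq0$.

\case{Case 1: $w=0$.}
Every direction $(0,u)$ lies in $\ker D\Psi_S(z,0)$, so the test gives
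$A\preceq0$.

\case{Case 2: $\sum_jw_j\ne0$.}
Any $u$ can be written as $u'+\tau w$ with $\sum_ju'_j=0$. Since $Aw=0$, we have
$u^\top Au=\mu_1Q_S(u')_1+\mu_2Q_S(u')_2$. This is nonpositive by
Lemma~\ref{lem:QS}(ii) and \eqref{eq:Phi-test}.

\case{Case 3: $w\ne0$ and $\sum_jw_j=0$.}
The equality $\inner\mu{Q_S(w)}=0$, Lemma~\ref{lem:QS}(ii), and
$\mu_1\ge0\ge\mu_2$ force $\mu_1=\mu_2=0$. Then \eqref{eq:Phi-test} gives
$\mu_3\le0$, and again $A\preceq0$.
\end{proof}

\begin{theorem}[Optimal recovery from one preimage]\label{thm:upper}
For every $m\ge4$ there is an analytic surjection $\Psi\colon\R^m\to\K$ such that
the test at each point of $\R^m$ has accuracy $CE(m)$.
\end{theorem}

\begin{proof}
Choose an absolute constant $C_1>0$ such that the list in Lemma~\ref{lem:nodes}
has at most $(T+C_1)^2/(2\pi^2)-4$ nodes for every $T\ge1$. Put
$T\coloneqq\lfloor\pi\sqrt{2m}-C_1\rfloor$. If $T<1$, then $m$ is bounded, and we
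take $\Psi=\Phi$, whose tests have accuracy $1$ by \eqref{eq:Phi-test}. Otherwise
take $\Psi=\Psi_S$ with $S$ from Lemma~\ref{lem:nodes}. In both cases there are at
most $m$ variables, and adding unused variables does not affect the tests.

By Lemmas~\ref{lem:nodes} and~\ref{lem:QS}, the image $Y$ of $Q_S$ satisfies the
hypothesis of Lemma~\ref{lem:distance}. If $\mu$ passes the test at some point,
Proposition~\ref{prop:every} gives complementarity and allows us to apply that
lemma to $\lambda=-\mu$. Since $\log\Omega$ is $2$-Lipschitz,
\[
\dist(\mu,\K^\circ)\le\frac{1200\norm\mu}{\Omega(T)}
\le1200\,e^{2(C_1+1)}E(m)\norm\mu.\qedhere
\]
\end{proof}

In terms of the original problem, we obtain the following statement.

\begin{corollary}\label{cor:neco}
Apply the mapping of Theorem~\ref{thm:upper} to each block of \eqref{neco}. If a
KKT point $(x,z,\mu)$ of \eqref{rnlp} satisfies the RNLP SONC, then
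$g(x)\in\K^p$, $\nabla f(x)+Dg(x)^\top\mu=0$, and
\[
\inner{\mu^{(i)}}{g^{(i)}(x)}=0,\qquad
\dist(\mu^{(i)},\K^\circ)\le CE(m)\norm{\mu^{(i)}}\qquad(i=1,\dots,p).
\]
Moreover, let $n_p(\eps)$ be the least number of variables of a slack mapping
$\Psi$ onto $\K^p$ with $\kappa_\Psi(y,\eps)=1$ for all $y$. Then, uniformly in
$p$, as $L=\log(1/\eps)\to\infty$,
\[
\frac{n_p(\eps)}p=\frac{(L-\log L)^2}{2\pi^2}+O(L).
\]
\end{corollary}

\begin{proof}
Slack directions supported in one block show that each $\mu^{(i)}$ passes the test
for its block. This proves the first assertion, and shows that the blockwise
mapping has accuracy $CE(m)$ at every point. Together with
Theorem~\ref{thm:lower}, it follows that $T=\pi\sqrt{2n_p(\eps)/p}$ satisfies
$T+\log(1+T)=L+O(1)$. Hence $T=L-\log L+O(1)$.
\end{proof}

The same two theorems determine how well one linear matrix inequality without
auxiliary variables can approximate $\K^*$ from outside. The cone $\K$ is linearly
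isomorphic to $\K^*$, so it has the same rate.

\begin{corollary}\label{cor:lmi}
For $m\ge4$, let $d_m$ be the infimum of
$\max\{\dist(\lambda,\K^*)\colon\lambda\in\mathcal C,\ \norm\lambda\le1\}$ over all
cones $\mathcal C=\{\lambda\colon\sum_k\lambda_kA_k\succeq0\}\supseteq\K^*$ with
real symmetric $m\times m$ matrices $A_1,A_2,A_3$. Then $d_m\asymp E(m)$.
\end{corollary}

\begin{proof}
Given such a cone, $w\mapsto(w^\top A_kw)_{k=1}^3$ is a slack mapping into $\K$,
and the multipliers passing its test at $w=0$ form $-\mathcal C$. So
Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, let the $A_k$
be the Hessians of the coordinates of the mapping in Theorem~\ref{thm:upper} at a
preimage of the origin.
\end{proof}

\begin{remark}[Regularity and curvature]\label{rem:curvature}
Three more variables let us combine Theorem~\ref{thm:upper} with the derivative
images \cite[Lemma~4.1]{LF} and the curvature identity \cite[Proposition~6.5]{LF}
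of $\Phi$. Let $h(v)=e^{v_3}(v_1,e^{v_1}+e^{v_2},1)$, a diffeomorphism of $\R^3$ onto
$\operatorname{int}\K$, and consider $\Psi_S(z,w)+\norm w^4h(v)$. Where $w\ne0$, its
value is interior and its derivative is onto, so only $\mu=0$ passes the test.
Where $w=0$, it has the same first and second derivatives as $\Psi_S$. The
derivative image is then that of $\Phi$ at $z$. For a normal vector $\mu$, the
additional second-order term $2\inner\mu{Q_S(u)}$ has maximum $0$, so the supremum
in the curvature identity is unchanged. The price is that preimages are no longer
isolated on the curved boundary.
\end{remark}

\section{Slack variables versus preimage tests}\label{sec:tradeoff}

In this section $p=1$. Theorem~\ref{thm:lower} depends only on the product of the
number of variables and the number of preimages. When there are few variables, the
two are no longer interchangeable. Set
\[
N_*(m,\eps)\coloneqq1+m\bigl(\eps^{-1/(4m)}-1\bigr)^2,\qquad L\coloneqq\log(1/\eps).
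\]
For any absolute constant $A\ge1$, elementary estimates of $e^u-1$ give
\begin{equation}\label{eq:regimes}
N_*(m,\eps)\asymp1+L^2/m\quad\text{if }L\le Am,\qquad
N_*(m,\eps)\asymp m\,\eps^{-1/(2m)}\quad\text{if }m\le AL.
\end{equation}

\begin{theorem}[Optimal number of preimages]\label{thm:tradeoff}
The following statements hold.
\begin{enumerate}[(i)]
\item Every slack mapping $\Psi$ into $\K$ with $m$ variables satisfies
$\kappa_\Psi(0,\eps)\ge C^{-1}N_*(m,\eps)$ for $0<\eps\le10^{-4}$.
\item For every $m\ge4$ there is an analytic surjection $\Psi\colon\R^m\to\K$ such
that, for all $0<\eps\le10^{-4}$,
\[
\kappa_\Psi(0,\eps)\le CN_*(m,\eps),\qquad
\kappa_\Psi(y,\eps)=1\quad\forall y\in\K\setminus\{0\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i).} Suppose that the tests at $z^1,\dots,z^N\in\Psi^{-1}(0)$ have accuracy
$\eps$.

\case{Case 1: $L\le12m$.}
Theorem~\ref{thm:lower} and $\Omega(T)\le e^{2T}$ give
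$L\le\log56+2\pi\sqrt{2mN}$. Since $\log56\le L/2$, we obtain
$N\ge L^2/(32\pi^2m)$. The claim follows from $N\ge1$ and \eqref{eq:regimes}.

\case{Case 2: $L>12m$.}
Apply Proposition~\ref{prop:nodes} to each $Q_{z^j}$ separately. This gives lists
$S_j$ of at most $m$ nodes. Put $\eta\coloneqq22\eps^{1/(2m)}$, so that
$28\eta<616e^{-6}<2$. For $s\in[0,m]$ and $t=7\eps\,\Omega(s)$, we have
$8t\le56e^{2m}\eps\le\eta^{2m}<1$. By \eqref{eq:must-fail}, the vector
$te_3-\ell(s)$ fails the test at some $z^j$, and then $B_{S_j}(s)\le\eta^{2m}$.
Hence the sets $J_j\coloneqq\{s\colon B_{S_j}(s)\le\eta^{2m}\}$ cover $[0,m]$.

If a subset of $J_j$ has measure $h\in(0,2]$, averaging $-\log B_{S_j}$ over it and
using \eqref{eq:G-local} gives
\[
2m\log(1/\eta)\le2m\log(10e/h),
\]
so $h\le10e\eta<28\eta$. As $28\eta<2$, the set $J_j$ itself has measure less than
$28\eta$. Therefore $N\ge m/(28\eta)=m\eps^{-1/(2m)}/616$, and \eqref{eq:regimes}
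applies.

\case{(ii).}
We first construct the mapping. Enumerate as $S_1,S_2,\dots$ all nonempty lists of
at most $m$ distinct rational nodes, and regard each $Q_{S_j}$ as a quadratic
mapping on $\R^m$. Write $z=(a,b,c,r,z')\in\R^m$, and put
$z^j\coloneqq(1,1,0,j,0)$ and $\chi(u)\coloneqq(\sin(\pi u)/(\pi u))^4$, with
$\chi(0)=1$. Define
\[
\Psi(z)\coloneqq(1-a^4b^4)^4\,\Phi(a,b,c,r)
+a^4b^4\sum_{j=1}^\infty\eta_j\,\chi(r-j)\,Q_{S_j}(z-z^j).
\]
Here $\eta_j>0$ is so small that the $j$-th term of the series has norm at most
$2^{-j}$ on the ball of radius $j$ in $\mathbb C^m$. Then $\Psi$ is analytic, the
series can be differentiated termwise, and $\Psi(\R^m)\subseteq\K$.

Where $ab=0$, the mappings $\Psi$ and $\Phi$ agree up to second derivatives, and so
have the same tests. Every $y\in\K$ has a $\Phi$-preimage of this kind: take $b=0$
if $y_3>0$, and $a=0$ if $y_3=0$. In particular, $\Psi$ is onto. At $z^j$, every
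term except the $j$-th term of the series vanishes to fourth order. Thus
$\Psi(z^j)=0$, and the quadratic mapping \eqref{eq:origin} at $z^j$ is
$\eta_jQ_{S_j}$.

Let $y\ne0$. If $y$ is not on one of the rays spanned by $e_2$ and $-e_1$, then the
test for $\Phi$ at any preimage has accuracy $0$
\cite[Proposition~4.9 and Theorem~5.9]{LF}. If $y=(0,c^2,0)$, use the preimage
$(0,0,c,1/\eps)$. Then \eqref{eq:Phi-test} gives $\mu_2=0$ and
$0\le\mu_1\le-\eps\mu_3$. If $y=(-b^2,0,0)$, use $(0,b,0,\log\eps)$. Then
$\mu_1=0$, $\mu_2\le0$, and $\mu_3\le\eps|\mu_2|$. Since
$-e_2,-e_3\in\K^\circ$, the accuracy is $\eps$ in both cases.

It remains to treat $y=0$. Define $T$ by $\Omega(T)=1200/\eps$, and let
$k\coloneqq\lceil\log(120000/\eps)\rceil$. Then $T\le k\le L+13$ and
$100e^{|s|-k}\le\Omega(s)/\Omega(T)$. Suppose that we select some of the lists
$S_j$ so that
\begin{equation}\label{eq:cover}
\begin{gathered}
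\text{each $s\in[-k,k]$ is within distance $1$ of a node}\\
\text{of a selected list $S$ with $B_S(s)\le e^{|s|-k}$.}
\end{gathered}
\end{equation}
The test at $z=0$ gives $\mu_1\ge0\ge\mu_2$. By Lemmas~\ref{lem:QS}(iii)
and~\ref{lem:distance}, this test and the tests at the selected points $z^j$
together have accuracy $\eps$. To arrange \eqref{eq:cover}, note that if $S$ has
$q$ nodes in an interval of length $h$, then $B_S\le(h/4)^{2q}$ on that interval.

If $m\ge k$, put $k$ rational nodes inside each of the $2k$ unit intervals that
make up $[-k,k]$. One list can hold the nodes of $\lfloor m/k\rfloor\ge m/(2k)$
intervals, and on these $B_S\le16^{-k}$. So $1+4k^2/m$ lists suffice.

If $m<k$, divide each interval $\pm[i,i+1]$, $0\le i<k$, into
$\lceil e^{(k-i)/(2m)}\rceil$ equal parts. For each part, select a list of $m$
rational nodes in it. Then $B_S\le e^{i-k}$ on that part, and the number of lists
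is at most
\begin{equation}\label{eq:count}
4\sum_{i=0}^{k-1}e^{(k-i)/(2m)}\le12m\,e^{k/(2m)}\le Cm\,\eps^{-1/(2m)}.
\end{equation}
In both cases \eqref{eq:regimes} gives $\kappa_\Psi(0,\eps)\le CN_*(m,\eps)$.
\end{proof}

For four variables, the optimal order is $N_*(4,\eps)\asymp\eps^{-1/8}$. The
mapping $\Phi$ needs the fourth power of this number.

\begin{proposition}\label{prop:Phi}
For $0<\eps\le10^{-4}$, we have $\kappa_\Phi(0,\eps)\asymp\eps^{-1/2}$.
\end{proposition}

\begin{proof}
The preimages of the origin are the points $(0,0,0,r)$, and their tests are given
by \eqref{eq:Phi-test}. The one-node list $S=(-r)$ has $Q_S(w)=w^2\gamma(r)$. So the
selection counted in \eqref{eq:count}, with $m=1$, proves the upper bound.

Conversely, suppose that the tests at $r_1,\dots,r_N$ have accuracy $\eps$. Let
$s\in[0,1]$ and $t=7\eps\,\Omega(s)<39\eps$. By \eqref{eq:must-fail}, the vector
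$\mu=te_3-\ell(s)$ fails one of them. As $\mu_1\ge0\ge\mu_2$, this means that
$\varphi(r_j+s)<t$ for some $j$, and hence $|r_j+s|\le C\sqrt\eps$. Thus $N$
intervals of length $2C\sqrt\eps$ cover $[0,1]$.
\end{proof}

\section{Discussion and conclusion}\label{sec:conclusion}

The failure of finite multiplier recovery at the vertex of the exponential cone
has a definite size. No $C^2$ slack mapping with $m$ variables per block makes a
single second-order test more accurate than $E(m)/56$, and an explicit quadratic
correction of $\Phi$ reaches a constant multiple of $E(m)$ at every preimage. For
one block, Theorem~\ref{thm:tradeoff} shows how further preimages compensate for
fewer variables. Up to constant factors, only the product of the two numbers
matters while $m$ is at least of order $\log(1/\eps)$. Below that level, the number
of preimages grows like $m\eps^{-1/(2m)}$.

These results concern exact second-order conditions for RNLP. We have not studied
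the effect of satisfying the SONC only approximately, nor the conditioning of
$Q_S$, and we make no claim about the running time of a numerical method. The
constants have not been optimized.

Two questions seem natural. The first is whether the ratio $d_m/E(m)$ in
Corollary~\ref{cor:lmi} converges, as the analogous ratio does for rational
approximation of $x^\alpha$ \cite{Stahl}. The second is whether
Lemma~\ref{lem:eigen} has a counterpart that gives optimal rates for power cones
and other perspective cones.

\begin{thebibliography}{99}

\bibitem{DW}
L.~Ding and S.~J. Wright.
On squared-variable formulations.
arXiv:2310.01784.

\bibitem{DWsdp}
L.~Ding and S.~J. Wright.
On squared-variable formulations for nonlinear semidefinite programming.
arXiv:2502.02099.

\bibitem{FF}
O.~Faust and H.~Fawzi.
Rational approximations of operator monotone and operator convex functions.
arXiv:2305.12405.

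\bibitem{FSP}
H.~Fawzi, J.~Saunderson, and P.~A. Parrilo.
Semidefinite approximations of the matrix logarithm.
\emph{Found. Comput. Math.}, 19:259--296, 2019.

\bibitem{Ganelius}
T.~Ganelius.
Rational approximation to $x^\alpha$ on $[0,1]$.
\emph{Anal. Math.}, 5:19--33, 1979.

\bibitem{Kosaki}
H.~Kosaki.
Relative entropy of states: a variational expression.
\emph{J. Operator Theory}, 16:335--348, 1986.

\bibitem{LKB}
E.~Levin, J.~Kileel, and N.~Boumal.
The effect of smooth parametrizations on nonconvex optimization landscapes.
\emph{Math. Program.}, 209:63--111, 2025.

\bibitem{LF}
H.~Li and E.~H. Fukuda.
A smooth equality reformulation of nonlinear exponential cone optimization.
arXiv:2611.09108.

\bibitem{LFF}
B.~F. Louren\c co, E.~H. Fukuda, and M.~Fukushima.
Optimality conditions for problems over symmetric cones and a simple augmented
Lagrangian method.
\emph{Math. Oper. Res.}, 43:1233--1251, 2018.

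\bibitem{Loewner}
K.~L\"owner.
\"Uber monotone Matrixfunktionen.
\emph{Math. Z.}, 38:177--216, 1934.

\bibitem{Newman}
D.~J. Newman.
Rational approximation to $|x|$.
\emph{Michigan Math. J.}, 11:11--14, 1964.

\bibitem{Stahl}
H.~R. Stahl.
Best uniform rational approximation of $x^\alpha$ on $[0,1]$.
\emph{Acta Math.}, 190:241--306, 2003.

\bibitem{YX}
Q.~Ye and W.~Xie.
Second-order conic and polyhedral approximations of the exponential cone:
application to mixed-integer exponential conic programs.
arXiv:2106.09123.

\end{thebibliography}

\end{document}
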